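\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MZ}{\mathcal{M}_Z}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}\par\nopagebreak\smallskip}

\begin{document}

\title{How many covariates can be tested in a first-order intensity model for Poisson point processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point pattern is often explained by writing its intensity as an unknown function of $p$ spatial covariates, and when this model is rejected it is natural to add more of them. We ask how long this can go on before nothing is left to test. Consider a Poisson process with $m$ expected events on a fixed $d$-dimensional window, and an intensity of smoothness $s$. With generic smooth covariates the model can be a restriction only if $p\le 2d$. Whenever it is one, we prove that the best minimax separation rate in a weighted $L^2$-distance is $m^{-2s/(4s+\max(d,p))}$. For $p>d$ the ordinary $L^2$-distance to the model vanishes identically, and the test has to work on a set of dimension $2d-p$. More generally, for every continuous non-injective covariate map the optimal exponent is $2s/(4s+2d-\kappa)$, where $\kappa$ is the infimum of the Hausdorff dimensions of the sets to which a failure of the model can be confined. For fractional Brownian covariates we compute $\kappa$, and the sum of the Hurst indices takes the place of $p$.
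\end{abstract}

\section{Introduction}

Maps of trees, mineral deposits or wildfires usually come with maps of elevation, geology or weather, and the latter are expected to explain the former. For a Poisson process on a window $W\subset\R^d$, the non-parametric form of this expectation is that the first-order intensity satisfies
\begin{equation}\label{eq:model}
\lambda(x)=\rho(Z(x)),\qquad x\in W,
\end{equation}
where $Z=(Z_1,\dots,Z_p):W\to\R^p$ is a known continuous covariate map and the link $\rho$ is unknown.

Estimation under \eqref{eq:model} is well developed. Kernel methods were studied by \citet{Guan}, \citet{Baddeley} and \citet{B20}, and Bayesian methods on growing windows by \citet{Giordano}. \citet{Yara} treat neural network estimators for replicated patterns with covariates.

Less is known about checking the model. \citet{B17} proposed a test for $d=2$ and $p=1$, which estimates the $L^2$-distance between the density of event locations and its fit under \eqref{eq:model}; see \citet{B24} for the journal version. Their window is fixed and the expected number $m$ of events grows. After rejecting temperature as the only explanation of Canadian wildfires, they suggest including other meteorological variables, and in Section 6.1 of the preprint they extend the statistic to an arbitrary $p$. \citet{Dvorak} address the related problem of the significance of one covariate in the presence of others.

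That extension raises a question that we have not found in the literature: for how many covariates can \eqref{eq:model} be tested, and what does each new covariate cost? The covariates are functions of only $d$ coordinates, and enough of them identify the location. By the embedding theorem of \citet{Whitney}, this happens generically for $2d+1$ smooth covariates, and then \eqref{eq:model} holds for every intensity. The statistical problem is to understand what happens before this point, and what happens when the covariates are not smooth.

The existing minimax theory does not settle it. The classical $L^2$ separation rate for smoothness $s$ is $m^{-2s/(4s+d)}$; see \citet{Ingster} and \citet{Arias} for densities, and \citet{IK} and \citet{Fromont} for Poisson processes on the line. \citet{Comminges} consider composite hypotheses defined by diagonal quadratic functionals. However, for generic smooth covariates with $p>d$, every intensity is at $L^2$-distance zero from the model, including those that violate it. The evidence against \eqref{eq:model} then lies on a Lebesgue null set. The closest work on such sets is by \citet{Chen}, who find the minimax rate for estimating integrals over a regular submanifold.

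In this work we solve the problem, at the level of the exponent, for every continuous covariate map. We allow any weighted $L^2$-distance that vanishes only on the model, and we prove that the best attainable exponent of $1/m$ is
\[
\frac{2s}{4s+2d-\kappa(Z)},
\]
where $\kappa(Z)$ is a Hausdorff dimension attached to $Z$ (Theorem \ref{th:main}). For generic smooth covariates we obtain the exact order $m^{-2s/(4s+\max(d,p))}$ (Theorem \ref{th:smooth}). So the first $d$ covariates cost nothing, each of the next $d$ costs one dimension, and one more makes the hypothesis vacuous. A fractional Brownian covariate of index $H$ counts as a fraction $H$ of a smooth one (Theorem \ref{th:rough}).

The paper has the following plan. Section 2 gives two examples. Section 3 defines the test and states the general theorem, which is applied to smooth and rough covariates in Section 4. Section 5 shows that a smoothness bound cannot be avoided when $p>d$, and Section 6 concludes. All the proofs are in the appendices.

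\section{Motivating examples}

Our first example can be worked out by hand. On the square $[-1,1]^2$, with coordinates $(u,v)$, introduce one at a time the covariates
\[
Z_1=u,\qquad Z_2=v^2,\qquad Z_3=uv,\qquad Z_4=4v^3-v,\qquad Z_5=v.
\]
Model \eqref{eq:model} says only that sites with equal covariates have equal intensity. Table \ref{tab:plane} shows what remains of this statement at each stage.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|lll}
$p$ & content of the model & natural weight & separation rate\\ \hline
1 & $\lambda(u,v)$ does not depend on $v$ & area & $m^{-2s/(4s+2)}$\\
2 & $\lambda(u,v)=\lambda(u,-v)$ & area & $m^{-2s/(4s+2)}$\\
3 & $\lambda(0,v)=\lambda(0,-v)$ & length on $\{u=0\}$ & $m^{-2s/(4s+3)}$\\
4 & $\lambda(0,\frac12)=\lambda(0,-\frac12)$ & two point masses & $m^{-2s/(4s+4)}$\\
5 & none & -- & --
\end{tabular}
\caption{The model with the first $p$ covariates. The rates follow from Theorem \ref{th:test} and Lemma \ref{lem:lower}.}\label{tab:plane}
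\end{table}

With three covariates, the intensity proportional to $2+v$ violates the model, but it satisfies it once it is changed on a segment. A statistic that estimates the ordinary $L^2$-distance to the model is therefore estimating zero. For a smooth intensity the violation can still be detected, from the events that fall near the segment. Theorem \ref{th:smooth} shows that these rates are the typical ones in the plane.

The second example is the wildfire application of \citet{B17}. The obvious additions to temperature are precipitation, humidity and wind speed, which gives $p=4$. If the four maps are smooth and generic, the model only equates the intensity at isolated pairs of sites, and there may be no such pair. If elevation is added, a failure to reject carries no information about the fires. Weather maps may also be modelled as rough random fields, and we shall see that the count is then different.

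\section{The proposed method}

\subsection{Previous background}

Let $W=[0,1]^d$ and let $X_1,\dots,X_N$ be a Poisson process on $W$ with intensity $\lambda=mf$, where $f$ is the probability density of the event locations. Write
\[
\Gamma=\{(x,y)\in W\times W:\ x\ne y,\ Z(x)=Z(y)\}
\]
for the set of pairs of sites that the covariates do not distinguish, and $S$ for its projection on either factor. The sets $\Gamma_\delta=\{(x,y)\in\Gamma:|x-y|\ge\delta\}$ are compact, so $S$ is a Borel set. The continuous functions of the form $\rho\circ Z$ are
\[
\MZ=\{g\in C(W):\ g(x)=g(y)\text{ for all }(x,y)\in\Gamma\},
\]
and the null hypothesis is $H_0:f\in\MZ$. It is vacuous exactly when $Z$ is injective.

A \emph{weight} is a finite Borel measure $\mu$ on $W$. It defines a distance to the model by
\[
D_\mu^2(g)=\min_{\rho}\int_W\big(g(x)-\rho(Z(x))\big)^2\,d\mu(x),
\]
for bounded Borel $g$. The minimum is over Borel functions, and it is attained by the conditional expectation of $g$ given $Z$ under $\mu$. Thus $D_\mu$ is a seminorm coming from a bilinear form, which we denote by $\langle\cdot,\cdot\rangle_\mu$. Lebesgue measure gives the distance $D_{\rm Leb}$ that underlies the test of \citet{B17}.

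\begin{definition}
A weight $\mu$ is \emph{faithful} if $D_\mu(g)>0$ for every $g\in C(W)\setminus\MZ$. It is \emph{$\gamma$-Frostman}, with constant $M$, if every ball of radius $r>0$ has measure at most $Mr^\gamma$.
\end{definition}

A faithful weight sees every violation of the model. A Frostman weight with large $\gamma$ is well spread, so that many events contribute to estimating $D_\mu$. These two requirements compete, and the next quantity measures the conflict. We write $\dim$ for Hausdorff dimension and $\HH^\gamma$ for Hausdorff measure.

\begin{definition}
A Borel set $E\subset W$ is \emph{removable} if every $g\in C(W)$ that satisfies $g(x)=g(y)$ for all $(x,y)\in\Gamma$ with $x,y\notin E$ belongs to $\MZ$. For a non-injective $Z$, let
\[
\kappa(Z)=\inf\{\dim E:\ E\text{ is not removable}\}.
\]
\end{definition}

The set $S$ is not removable, so $0\le\kappa(Z)\le\dim S\le d$. The middle inequality can be strict. If $Z$ is a plane curve that retraces an arc and also crosses itself once elsewhere, then $\dim S=1$ and $\kappa(Z)=0$.

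\subsection{The test}

Fix $s>0$ and put $\ell=\lceil s\rceil-1$. For $h=2^{-n}$, partition $W$ into the dyadic cubes of generation $n$, which have side $h$ and are half-open except at the boundary of $W$. Let $\Pi_h$ be the orthogonal projection of $L^2(W)$ on the functions that are polynomials of degree at most $\ell$ on each cube, and let $K_h(x,u)$ be its kernel. Then $\hat f_h=N^{-1}\sum_iK_h(\cdot,X_i)$ estimates $f$ without using the covariates, and it needs no edge correction.

Given a $\gamma$-Frostman weight $\mu$, we remove the diagonal terms from $D_\mu^2(\hat f_h)$ and obtain
\begin{equation}\label{eq:T}
T=\frac{1}{N(N-1)}\sum_{i\ne j}\big\langle K_h(\cdot,X_i),K_h(\cdot,X_j)\big\rangle_\mu ,
\end{equation}
where $h$ is determined by $h\le N^{-2/(4s+2d-\gamma)}<2h$. The test rejects $H_0$ when $N\ge2$ and $T>C_0h^{2s}$, for a constant $C_0$ given by Theorem \ref{th:test}. It does not use $m$. Nor does it use a density for the covariate values, which does not exist for smooth covariates when $p>d$.

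\subsection{Asymptotic properties and calibration}

We let $m\to\infty$ with the window fixed, and we assume throughout the following conditions.
\begin{itemize}
\item[(A.1)] The map $Z:W\to\R^p$ is continuous and known.
\item[(A.2)] The density $f$ belongs to the class $\Sigma=\Sigma(s,L)$ of densities on $W$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(s-\ell)$-H\"older with constant $L$. Here $L>1$.
\item[(A.3)] The error probabilities $\alpha,\beta>0$ are fixed and $\alpha+\beta<1$.
\end{itemize}

A test has level $\alpha$ if it rejects with probability at most $\alpha$ for every $f\in\Sigma\cap\MZ$. The minimax separation $\epsilon_m(\mu)$ is the infimum of the $\epsilon>0$ for which some test of level $\alpha$ has power at least $1-\beta$ at every $f\in\Sigma$ with $D_\mu(f)\ge\epsilon$. In this definition tests may be randomised and may depend on $m$.

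\begin{theorem}\label{th:test}
Let $\mu$ be $\gamma$-Frostman with constant $M$, where $0\le\gamma\le d$. There are constants $C_0$ and $C_1$, depending only on $d,s,L,M,\alpha$ and $\beta$, such that the test based on \eqref{eq:T} has level $\alpha$ for every $m$. For $m\ge C_1$ it has power at least $1-\beta$ at every $f\in\Sigma$ with
\[
D_\mu(f)\ge C_1\,m^{-2s/(4s+2d-\gamma)}.
\]
\end{theorem}

To describe the difficulty of the problem without privileging one weight, we define
\[
e(Z)=\sup\{e\ge0:\ \epsilon_m(\mu)=O(m^{-e})\text{ for some faithful weight }\mu\}.
\]
Our main result computes this exponent with no assumption on $Z$ beyond continuity.

\begin{theorem}\label{th:main}
Under conditions (A.1) to (A.3), if $Z$ is not injective then
\[
e(Z)=\frac{2s}{4s+2d-\kappa(Z)}.
\]
More precisely:
\begin{itemize}
\item[(i)] if $\gamma=0$ or $0<\gamma<\kappa(Z)$, there is a faithful $\gamma$-Frostman weight;
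\item[(ii)] if $\kappa(Z)<\gamma<2d$, every faithful weight $\mu$ satisfies
\[
\limsup_{m\to\infty}\ (\log m)\,m^{2s/(4s+2d-\gamma)}\,\epsilon_m(\mu)>0.
\]
\end{itemize}
\end{theorem}

The variance bound behind Theorem \ref{th:test} and the random perturbations behind (ii) follow the scheme of \citet{Ingster}. The two bounds meet because of (i). Frostman's lemma applied to $S$ would not give (i), since a site is informative only if a site with the same covariates also receives weight. We need a measure on $\Gamma$ whose two marginals are both well spread, and Lemma \ref{lem:konig} shows that it exists unless a small set touches all the relevant pairs. That lemma combines the proof of Frostman's lemma by flows \citep[Chapter 3]{Bishop} with K\"onig's duality between matchings and covers. For marginals controlled by fixed measures, dualities of this type are due to \citet{Kellerer} and \citet{Haydon}.

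\section{Two families of covariates}

\noindent\textit{Smooth covariates}

Let $Z^0$ be a $C^\infty$ map from a neighbourhood of $W$ to $\R^p$. Put $Z=Z^0+P$, where $P$ ranges over the finite-dimensional space of polynomial maps $\R^d\to\R^p$ of degree at most three. In the manner of \citet{Sauer}, who bound the dimension of self-intersection sets, we call a property \emph{generic} if it holds for Lebesgue almost every $P$.

\begin{theorem}\label{th:smooth}
For every $Z^0$ the following statements hold generically.
\begin{itemize}
\item[(i)] If $p>2d$, then $Z$ is injective.
\item[(ii)] If $p\le2d$ and $Z$ is not injective, then $\kappa(Z)=\dim S=k$, where $k=\min(d,2d-p)$. There is a faithful $k$-Frostman weight $\mu$, and for any such weight
\[
\epsilon_m(\mu)\asymp m^{-2s/(4s+\max(d,p))}.
\]
The lower bound holds for every weight with $D_\mu\not\equiv0$.
\item[(iii)] In (ii) one can take Lebesgue measure if $p\le d$, whereas $D_{\rm Leb}\equiv0$ if $p>d$. If $Z^0$ is real analytic, one can take the restriction of $\HH^k$ to $S$ for every $p\le2d$.
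\end{itemize}
Moreover, if $p\le 2d$, the set of $P$ for which $Z$ is not injective has non-empty interior.
\end{theorem}

Maps produced by Gaussian smoothing are real analytic, so for them the optimal weight in the plane is simply area, length or counting measure on $S$.

For $d<p\le2d$ the covariate values fill only a $d$-dimensional subset of $\R^p$, and yet the rate is the classical one in dimension $p$. This contrasts with the adaptation to intrinsic dimension found by \citet{Arias} for goodness-of-fit problems. At $p=2d$ the rate has slowed to $m^{-s/(2s+d)}$, the rate for estimating $f$ at a point. Testing thus loses its advantage over estimation at the last value of $p$ for which there is something to test.

\medskip
\noindent\textit{Rough covariates}

Let now $Z=Z^0+(Y_1,\dots,Y_p)$, where $Z^0$ is a Lipschitz trend and the $Y_i$ are independent fractional Brownian fields. That is, they are continuous centred Gaussian fields with
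\[
E\big[(Y_i(x)-Y_i(y))^2\big]=c_i|x-y|^{2H_i},\qquad c_i>0,\quad 0<H_i<1.
\]
The covariates are drawn once and observed, and the testing problem is conditional on them.

\begin{theorem}\label{th:rough}
Put $\tau=H_1+\dots+H_p$. If $\tau>2d$, then $Z$ is almost surely injective. If $\tau<2d$, then almost surely $Z$ is not injective,
\[
\kappa(Z)=\min(d,2d-\tau)\qquad\text{and}\qquad e(Z)=\frac{2s}{4s+\max(d,\tau)}.
\]
\end{theorem}

The threshold for the existence of double points and the dimension $2d-\tau$ are familiar from the theory of intersections of Gaussian fields; see \citet{Rosen}, \citet{Talagrand} and \citet{Wu}. They only bound $\kappa(Z)$ from above, since a single isolated pair in $\Gamma$ could make it zero. The work in the proof is to show that, almost surely, \emph{every} neighbourhood of \emph{every} pair in $\Gamma$ carries a measure on $\Gamma$ with two well-spread marginals.

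We do not treat the borderline $\tau=2d$. For equal indices and no trend, \citet{Talagrand} proved that $Z$ is then almost surely injective. Hence in the plane, with $H_i=1/2$ and no trend, four covariates cost nothing, up to seven can be tested, and eight make the model vacuous. The theorem holds for all $s$. Its natural range is $s<\min_iH_i$, where $\rho\circ Z$ is $s$-H\"older for every Lipschitz link.

\section{Extensions}

The calibration of our test uses the bound in (A.2). One might hope to do without it, or at least to adapt to $s$. For generic smooth covariates with $p>d$ the first is impossible, and in the analytic case we quantify an obstruction to the second.

\subsection{Unrestricted links}

Call a test \emph{universally valid} if it rejects with probability at most $\alpha$ at every bounded density of the form $\rho\circ Z$ with $\rho$ Borel.

\begin{proposition}\label{pr:free}
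Let $f$ be a continuous density. If $D_{\rm Leb}(f)>0$, there is a universally valid test whose power at $f$ tends to one. If $D_{\rm Leb}(f)=0$, every universally valid test has power at most $\alpha$ at $f$, for every $m$. The latter remains true if validity is required only for $\rho\in C^\infty(\R^p)$.
\end{proposition}

The first half rests on the conditional law of the location given the covariates being known under $H_0$, as in \citet{Candes}. The second is an elementary relative of the hardness theorem of \citet{Shah}. With Theorem \ref{th:smooth}, they show that a generic non-vacuous model can be tested without assumptions on the link if $p\le d$, and only with such assumptions if $d<p\le2d$.

\subsection{Alternatives in a fixed direction}

When $p>d$, even a departure of known shape cannot be detected at the parametric rate.

\begin{proposition}\label{pr:dir}
In the situation of Theorem \ref{th:smooth}(ii), let $Z^0$ be real analytic. Fix $g\in C^\infty(W)\setminus\MZ$ with $\int_Wg=0$, and put
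\[
r_m=m^{-s/(2s+\max(p-d,0))}.
\]
There are constants $0<c<C$ such that, for large $m$, some test of level $\alpha$ has power at least $1-\beta$ at $f=1+Cr_mg$, and no test of level $\alpha$ has that power at $f=1+cr_mg$.
\end{proposition}

This is the rate that \citet{Chen} obtain for integrals over a regular submanifold of codimension $p-d$. For $p>d$ its exponent tends to zero with $s$. Protecting the level against rough intensities therefore has a polynomial cost in power, however smooth the true intensity is.

\section{Concluding remarks}

The difficulty of testing \eqref{eq:model} on a fixed window is governed by one number, $\kappa(Z)$. For generic smooth covariates in the plane, the ordinary $L^2$-distance is appropriate for one or two covariates. With three, the model has to be checked along curves, with four at isolated pairs of sites, and with five it cannot be checked. Rough covariates use up this allowance more slowly.

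For smooth covariates we have the rate up to constants. For general and fractional Brownian covariates we have the exponent only, and the weight in Theorem \ref{th:main}(i) is not explicit. The threshold $C_0$ comes from Chebyshev's inequality and will be conservative in practice. Finally, the results rely on the Poisson assumption and on exactly known covariates, and they concern links with no structure. Additive or single-index links are different hypotheses.

\newpage
\appendix
\renewcommand{\thesection}{Appendix \Alph{section} -}

\section{Proof of Theorem \ref{th:test}}

In all the proofs, $c$ and $C$ are positive constants that do not depend on $m$ or on the scale, and that may change from line to line.

\step{The kernel of $T$}
If $x$ lies in a cube $Q$ of side $h$, then $K_h(x,\cdot)$ vanishes outside $Q$, and $\int K_h(x,u)^2du\le Ch^{-d}$ by scaling. Hence $|\Pi_hg(x)|^2\le Ch^{-d}\int_Qg^2$. Applying this to $f$ minus its Taylor polynomial on $Q$ gives
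\begin{equation}\label{eq:bias}
\sup_W|\Pi_hf-f|\le Ch^s,\qquad\text{so that}\qquad D_\mu(\Pi_hf-f)\le Ch^s\quad(f\in\Sigma).
\end{equation}

Let $\mathcal B$ be the operator on $L^2(W)$ with kernel $b(u,v)=\langle K_h(\cdot,u),K_h(\cdot,v)\rangle_\mu$. It is symmetric, non-negative and of finite rank, and
\begin{equation}\label{eq:op}
\int g\,\mathcal Bg=D_\mu^2(\Pi_hg)\le\sum_Q\mu(Q)\,Ch^{-d}\int_Qg^2\le Ch^{\gamma-d}\int g^2 .
\end{equation}
So $\|\mathcal B\|\le Ch^{\gamma-d}$. Also $\operatorname{tr}\mathcal B\le\iint K_h(x,u)^2\,du\,d\mu(x)\le Ch^{-d}$. It follows that
\[
\iint b^2\le\|\mathcal B\|\operatorname{tr}\mathcal B\le Ch^{\gamma-2d}.
\]

\step{Mean and variance}
Given $N=n\ge2$, the points are independent with density $f\le L$, and $T$ is a U-statistic with mean $\Delta^2$, where $\Delta=D_\mu(\Pi_hf)$. We have $\int(\mathcal Bf)^2\le\|\mathcal B\|\Delta^2$ and $n^{-1}\le Ch^{2s+d-\gamma/2}$. Hoeffding's variance formula then gives
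\[
\operatorname{Var}[T\mid N=n]\le\frac{4L}{n}\int(\mathcal Bf)^2+\frac{2L^2}{n(n-1)}\iint b^2\le C\big(h^{2s}\Delta^2+h^{4s}\big).
\]

\step{Level and power}
Under $H_0$, \eqref{eq:bias} gives $\Delta\le Ch^s$. By Chebyshev's inequality, a large $C_0$ makes the conditional probability of rejection at most $\alpha$ for every $n$.

Fix $R$ with $R^2\ge2C_0$. If $C_1$ is large, $n\ge m/2$ and $f$ is separated as in the statement, then \eqref{eq:bias} gives $\Delta\ge Rh^s$. Therefore
\[
P(T\le C_0h^{2s}\mid N=n)\le\frac{4\operatorname{Var}[T\mid N=n]}{\Delta^4}\le C(R^{-2}+R^{-4}),
\]
which is at most $\beta/2$ if $R$ was chosen large. Finally, $P(N<m/2)\le4/m\le\beta/2$ for $m\ge C_1$. \qed

\section{Proof of Theorem \ref{th:main}}

The formula for $e(Z)$ follows from (i), Theorem \ref{th:test} and (ii), by letting $\gamma$ tend to $\kappa(Z)$ from each side, or by taking $\gamma=0$ in (i) when $\kappa(Z)=0$.

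We say that $E\subset W$ \emph{covers} a set of pairs if each pair has at least one coordinate in $E$. Put
\[
V_g=\{(x,y)\in\Gamma:g(x)\ne g(y)\}.
\]
Then $E$ is not removable exactly when it covers $V_g$ for some $g\in C(W)\setminus\MZ$.

\step{Weights and measures on pairs}
Disintegrate a weight along $Z$ as $\mu=\int\mu_z\,d(\mu\circ Z^{-1})(z)$, with probability measures $\mu_z$, and put $\nu_\mu=\int\mu_z\otimes\mu_z\,d(\mu\circ Z^{-1})(z)$. This measure is symmetric, has marginals $\mu$, and is carried by the union of $\Gamma$ and the diagonal. Writing a variance in terms of two independent copies, we get
\begin{equation}\label{eq:pairs}
D_\mu^2(g)=\frac12\int\big(g(x)-g(y)\big)^2\,d\nu_\mu(x,y).
\end{equation}
In the other direction, let $\nu$ be any finite measure on $\Gamma$ whose two marginals are absolutely continuous with respect to $\mu$. Then
\begin{equation}\label{eq:sees}
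\nu(V_g)>0\quad\Longrightarrow\quad D_\mu(g)>0 .
\end{equation}
Indeed, $D_\mu(g)=0$ means that $g=\rho\circ Z$ outside a $\mu$-null set, and that set covers $V_g$.

\step{A Frostman lemma with two marginals}

\begin{lemma}\label{lem:konig}
Let $\Lambda\subset W\times W$ be compact and let $\gamma>0$. Then $\Lambda$ is covered by a Borel set $E$ with $\HH^\gamma(E)=0$, or $\Lambda$ carries a non-zero measure whose two marginals are $\gamma$-Frostman.
\end{lemma}

\begin{proof}
Write $h_Q$ for the side of $Q$. For each $n$ we build a network from two copies of the tree of dyadic cubes of generations $0,\dots,n$. In the first copy, each cube $Q$ receives an arc of capacity $h_Q^\gamma$ from its parent, or from the source if $Q=W$. In the second copy, each cube $Q$ sends an arc of capacity $h_Q^\gamma$ to its parent, or to the sink if $Q=W$. A cube $Q$ of generation $n$ in the first copy sends an arc of infinite capacity to a cube $Q'$ of generation $n$ in the second whenever $Q\times Q'$ meets $\Lambda$. Let $v_n\le1$ be the value of a maximal flow.

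By the max-flow min-cut theorem there is a cut of capacity $v_n$. It consists of arcs of finite capacity, each associated with a cube. The union $E_n$ of these cubes covers $\Lambda$, because each point of $\Lambda$ determines a path from source to sink. Their sides satisfy $\sum h_Q^\gamma\le v_n$.

Suppose that $\inf_nv_n=0$. Choose $n_j$ with $\sum_jv_{n_j}<\infty$ and put $E=\limsup_jE_{n_j}$. Then $\HH^\gamma(E)=0$. For each pair in $\Lambda$, one of its coordinates lies in $E_{n_j}$ for infinitely many $j$, so $E$ covers $\Lambda$.

Suppose that $\inf_nv_n>0$. For each arc $Q\to Q'$ of infinite capacity, place a mass equal to the flow through it at a point of $\Lambda\cap(Q\times Q')$. This gives a measure on $\Lambda$ of total mass $v_n$. By conservation of flow, each marginal gives mass at most $h_Q^\gamma$ to every dyadic cube $Q$ of generation at most $n$. So it gives mass at most $Cr^\gamma$ to every ball of radius $r\ge2^{-n}$. A weak limit along a subsequence is non-zero and is carried by $\Lambda$. Its marginals are $\gamma$-Frostman, since the mass of an open set is lower semicontinuous under weak convergence.
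\end{proof}

\step{Proof of (i)}
Let $g\in C(W)\setminus\MZ$. We claim that $V_g$ carries a non-zero measure with $\gamma$-Frostman marginals. If $\gamma=0$, take a point mass. Otherwise, apply Lemma \ref{lem:konig} to the compact sets $\{(x,y)\in\Gamma:|g(x)-g(y)|\ge1/j\}$, whose union is $V_g$. If each were covered by an $\HH^\gamma$-null set, the union of those sets would be non-removable and of dimension at most $\gamma<\kappa(Z)$. This is impossible, and the claim follows.

Let $\mu_g$ be the sum of the two marginals, scaled to have Frostman constant one. By \eqref{eq:sees}, $D_{\mu_g}(g)>0$. The sets $\{g'\in C(W):D_{\mu_g}(g')>0\}$ are open in the supremum norm, and their union contains $C(W)\setminus\MZ$. Since $C(W)$ is separable, countably many of them, indexed by $g_1,g_2,\dots$, have the same union. The weight $\mu=\sum_j2^{-j}\mu_{g_j}$ is $\gamma$-Frostman, and it is faithful because $D_\mu^2\ge2^{-j}D^2_{\mu_{g_j}}$ for every $j$.

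\step{A lower bound at one scale}

\begin{lemma}\label{lem:lower}
Let $\mu$ be a weight and let $A$ be a union of $q$ dyadic cubes of side $h\le1/2$. Put $a=\nu_\mu\{(x,y):x\in A,\ |x-y|>2\sqrt d\,h\}$. If $m^2qh^{4s+2d}\le1$, then $\epsilon_m(\mu)\ge c\sqrt a\,h^s$, where $c$ depends only on $d,s,L,\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Assume $a>0$. Let $3Q$ be the open cube concentric with $Q$ and of side $3h$. Split the cubes of $A$ into $3^d$ classes according to their grid coordinates modulo 3. Keep a class $\mathcal Q$ that contributes at least $3^{-d}a$ to $a$. The cubes $3Q$, $Q\in\mathcal Q$, are disjoint.

For each $Q\in\mathcal Q$ take a smooth function $\phi_Q$ that equals one on $Q$, is supported in $3Q$, has $\int_W\phi_Q=0$, and has derivatives of order $j\le\ell+1$ bounded by $Ch^{-j}$. It is obtained from a cut-off function by subtracting a bump supported inside a dyadic cube adjacent to $Q$. For signs $\sigma_Q=\pm1$ put
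\[
f_\sigma=1+\theta h^s\sum_{Q\in\mathcal Q}\sigma_Q\phi_Q .
\]
Since the supports are disjoint and $L>1$, we have $f_\sigma\in\Sigma$ if $\theta>0$ is a small constant.

Let the signs be independent and uniform, and put $Y=D_\mu^2(f_\sigma)$. If $x\in Q$ and $|x-y|>2\sqrt d\,h$, then $\phi_Q(x)-\phi_Q(y)=1$. So \eqref{eq:pairs} gives
\[
E[Y]=\frac{\theta^2h^{2s}}2\sum_{Q\in\mathcal Q}\int\big(\phi_Q(x)-\phi_Q(y)\big)^2d\nu_\mu\ge\frac{\theta^2h^{2s}a}{2\cdot3^d}.
\]
Moreover, $Y=\sigma^{\top}G\sigma$ with $G$ positive semidefinite, so that
\[
E[Y^2]\le(\operatorname{tr}G)^2+2\operatorname{tr}(G^2)\le3E[Y]^2.
\]
By the Paley--Zygmund inequality, the event $\Omega=\{Y\ge E[Y]/2\}$ has probability at least $1/12$. We take as prior the law of $f_\sigma$ conditioned on $\Omega$.

The constant density satisfies $H_0$. Under it, the product of the Poisson likelihood ratios of $f_\sigma$ and $f_{\sigma'}$ has expectation $e^V$, where
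\[
V=m\int(f_\sigma-1)(f_{\sigma'}-1)=\sum_Qb_Q\sigma_Q\sigma_Q',\qquad 0\le b_Q\le Cm\theta^2h^{2s+d}.
\]
By hypothesis, $v=\sum_Qb_Q^2\le C\theta^4$. For independent uniform $\sigma$ and $\sigma'$ we have $E[e^V]\ge1$ and $E[e^{2V}]\le e^{2v}$. Hence the $\chi^2$-divergence of the mixture from the null law is
\[
E[e^V-1\mid\sigma,\sigma'\in\Omega]\le144\,E|e^V-1|\le144\,(e^{2v}-1)^{1/2}.
\]
For small $\theta$ the total variation distance is therefore less than $1-\alpha-\beta$. So no test of level $\alpha$ has power $1-\beta$ at all the $f_\sigma$ with $\sigma\in\Omega$, and these satisfy $D_\mu(f_\sigma)\ge c\sqrt a\,h^s$.
\end{proof}

\step{Proof of (ii)}
As $\gamma>\kappa(Z)$, there are $g\in C(W)\setminus\MZ$ and a Borel set $E$ that covers $V_g$ and has $\HH^\gamma(E)=0$. Since $\mu$ is faithful, \eqref{eq:pairs} gives $\nu_\mu(V_g)>0$. By the symmetry of $\nu_\mu$, there is $\delta>0$ such that
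\[
a_0=\nu_\mu\{(x,y):x\in E,\ |x-y|\ge\delta\}>0.
\]
Take any $n_0\ge1$ with $2\sqrt d\,2^{-n_0}<\delta$. The set $E$ is contained in a union of dyadic cubes of generations at least $n_0$ with $\sum h_Q^\gamma\le1$. Let $A_n$ be the union of those of generation $n$, of which there are at most $2^{n\gamma}$. Since $\sum n^{-2}<2$, some $n\ge n_0$ satisfies
\[
\nu_\mu\{(x,y):x\in A_n,\ |x-y|\ge\delta\}\ge\frac{a_0}{2n^2}.
\]
Lemma \ref{lem:lower} with $m=2^{n(4s+2d-\gamma)/2}$ gives
\[
\epsilon_m(\mu)\ge \frac{c\,2^{-ns}}{n}\ge \frac{c\,m^{-2s/(4s+2d-\gamma)}}{\log m}.
\]
The constant does not depend on $n_0$, which can be arbitrarily large. \qed

\section{Proof of Theorem \ref{th:smooth}}

\step{Transversality}
Put $F(x,y)=Z(x)-Z(y)$. For $x\ne y$, the values and first derivatives of $P$ at $x$ and $y$ can be prescribed freely. Indeed, let $t$ be a real affine function with $t(x)=0$ and $t(y)=1$. The products of $t^2$ with affine maps vanish to first order at $x$ and have arbitrary value and derivative at $y$, and the roles of $x$ and $y$ can be exchanged. So for fixed $x\neq y$ the affine map
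\begin{equation}\label{eq:jets}
P\mapsto\big(F(x,y),DZ(x),DZ(y)\big)
\end{equation}
is onto.

The parametric transversality theorem \citep[Chapter 2]{GP} states that if a smooth family of maps is jointly a submersion, then almost every member is transverse to a given submanifold. We apply it off the diagonal, on each of the finitely many relatively open faces of the cube $W\times W$, the interior included. The matrices of a given non-maximal rank form a submanifold of positive codimension. Hence, for almost every $P$:
\begin{itemize}
\item[(a)] at every point of $\Gamma$, the restriction of $F$ to the open face containing that point is a submersion;
\item[(b)] the interior points of $\Gamma$ at which $DZ(x)$ or $DZ(y)$ has rank less than $\min(d,p)$ form a finite union of manifolds of dimension less than $2d-p$, which is empty if $p=2d$.
\end{itemize}
Here ``interior'' refers to $W\times W$. If $p>2d$, (a) forces $\Gamma=\emptyset$, which is (i).

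Let $p\le2d$. By \eqref{eq:jets}, some $P$ makes $F$ vanish with rank $p$ at a given interior pair. By the implicit function theorem, a zero persists for all nearby $P$. This proves the last assertion of the theorem. From now on we assume (a), (b) and $\Gamma\ne\emptyset$.

\step{The lower bound}
By (a), $\Gamma_\delta$ is a compact subset of a manifold of dimension $2d-p$. Its projection on $W$ therefore meets at most $C_\delta h^{-k}$ dyadic cubes of side $h$. In particular, $\kappa(Z)\le\dim S\le k$. If $p>d$, then $S$ is Lebesgue null, so $\nu_{\rm Leb}(\Gamma)=0$ and $D_{\rm Leb}\equiv0$ by \eqref{eq:pairs}.

If $D_\mu\not\equiv0$, then $\nu_\mu(\Gamma_\delta)>0$ for some $\delta$. Take the largest dyadic $h$ with $C_\delta m^2h^{4s+2d-k}\le1$, and apply Lemma \ref{lem:lower} to the cubes just described. For large $m$ we have $a\ge\nu_\mu(\Gamma_\delta)$, and so $\epsilon_m(\mu)\ge cm^{-2s/(4s+2d-k)}$. This is the stated bound, because $2d-k=\max(d,p)$.

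\step{A faithful weight}
Call a pair in $\Gamma$ \emph{regular} if it is interior and both $DZ(x)$ and $DZ(y)$ have rank $\min(d,p)$. Regular pairs are dense in $\Gamma$. To see this, suppose that a point of $\Gamma$ lies on a boundary face. By (a) and the implicit function theorem, a small inward translate of that face contains a nearby zero of $F$. So interior pairs are dense, and by (b) regular pairs are dense among them.

At a regular pair, the tangent space of $\Gamma$ is $\{(u,v):DZ(x)u=DZ(y)v\}$. If $p\le d$, both derivatives are onto, and so the two projections $\Gamma\to W$ are submersions. If $p>d$, both derivatives are injective, and so the two projections are immersions. In either case, surface measure on a small neighbourhood of the pair in $\Gamma$ has marginals that are $k$-Frostman, are carried by $S$, and vanish on $\HH^k$-null sets.

Countably many such neighbourhoods contain all the regular pairs. Let $\nu_1,\nu_2,\dots$ be their surface measures. If $g\in C(W)\setminus\MZ$, then $V_g$ is non-empty and open in $\Gamma$, so $\nu_j(V_g)>0$ for some $j$. This has two consequences. First, no $\HH^k$-null set covers $V_g$, and hence $\kappa(Z)\ge k$. Second, by \eqref{eq:sees}, a weight is faithful as soon as all the marginals of the $\nu_j$ are absolutely continuous with respect to it. A sum of these marginals with small positive coefficients is such a weight, and it is $k$-Frostman. So is Lebesgue measure if $p\le d$. Theorem \ref{th:test} gives the upper bound in (ii).

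\step{Analytic covariates}
We use the following property of subanalytic sets \citep[Chapters 4 and 5]{Yomdin}. If $S$ is the projection of a bounded semianalytic set and $\dim S\le k$, then there is $C$ such that, for every ball $B$ of radius $r$ and every $h\le1$,
\begin{equation}\label{eq:tame}
\HH^k(S\cap B)\le Cr^k\quad\text{and}\quad S\text{ lies in a union of at most }Ch^{-k}\text{ balls of radius }h.
\end{equation}
When $Z^0$ is real analytic, $\Gamma$ is bounded and semianalytic. Thus the restriction of $\HH^k$ to $S$ is a $k$-Frostman weight, and it is faithful by the previous step. \qed

\section{Proof of Theorem \ref{th:rough}}

We first bound the dimension of $\Gamma$. Then we show that every coincidence is seen at infinitely many favourable scales, and that each such scale has a fixed conditional probability of producing a well-spread measure nearby. The use of independent layers and favourable scales is in the spirit of \citet{Talagrand}, and the second-moment computation is the usual one for intersection local times.

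\step{The dimension of $\Gamma$}
Fix $\delta>0$ and a small $\eta>0$. Almost surely each $Z_i$ is H\"older of order $H_i-\eta$. So, for large $n$, if a product $Q\times Q'$ of cubes of generation $n$ meets $\Gamma_\delta$, its centre $(x,y)$ satisfies
\[
|x-y|\ge\delta/2\qquad\text{and}\qquad|Z_i(x)-Z_i(y)|\le2^{-n(H_i-2\eta)}\quad\text{for all }i.
\]
At such a distance the differences $Z_i(x)-Z_i(y)$ are independent and have bounded densities. So the expected number of these centres is at most $C2^{n(2d-\tau+2p\eta)}$. By Markov's inequality and the Borel--Cantelli lemma, their number is eventually at most $2^{n(2d-\tau+3p\eta)}$. Letting $\eta$ and $\delta$ tend to zero along sequences, we find that almost surely $\Gamma=\emptyset$ if $\tau>2d$, and $\dim S\le\min(d,2d-\tau)$ otherwise.

Now let $\tau<2d$ and fix $0<\gamma<\min(d,2d-\tau)$. In view of Theorem \ref{th:main}, it remains to prove that almost surely $\Gamma\ne\emptyset$ and $\kappa(Z)\ge\gamma$.

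\step{Decomposition into layers}
Let $\psi_i\ge0$ be smooth, radial, non-zero and supported in the ball of radius $1/4$. Let $\omega_i$ be independent white noises on $\R^d\times(0,\infty)$. For $j\in\mathbb Z$ put
\[
U_{ij}(x)=\int_{\R^d\times(2^{-j-1},2^{-j}]}\psi_i\Big(\frac{x-u}{r}\Big)\,r^{H_i-(d+1)/2}\,\omega_i(du,dr).
\]
These are independent smooth stationary Gaussian fields with non-negative covariances. The field $U_{ij}$ has the law of $2^{-jH_i}U_{i0}(2^j\,\cdot)$, and its restrictions to two sets at distance at least $2^{-j-1}$ are independent. Moreover,
\[
\sum_{j\in\mathbb Z}E\big[(U_{ij}(x)-U_{ij}(y))^2\big]=\int_0^\infty r^{2H_i-1}\Big\|\psi_i\Big(\cdot+\frac{x-y}r\Big)-\psi_i\Big\|_2^2\,dr
\]
is a finite multiple of $|x-y|^{2H_i}$. We normalise $\psi_i$ so that the multiple is $c_i$.

Adding a constant to $Z$ does not change $\Gamma$. We may therefore assume that
\[
Z_i=A_i+\sum_{j\ge0}U_{ij},\qquad A_i=Z_i^0+\sum_{j<0}\big(U_{ij}-U_{ij}(0)\big).
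\]
Here $A_i$ is almost surely Lipschitz on $W$, since $E[\sup_W|\nabla U_{ij}|]\le C2^{j(1-H_i)}$ for $j<0$. Put $Z_i^n=A_i+\sum_{0\le j<n}U_{ij}$, and let $\mathcal F_n$ be generated by the layers with $j<n$.

\step{Favourable scales at every coincidence}
Let $Q_j(x)$ be the cube of generation $j\ge0$ that contains $x$, and put
\[
\xi_j(x)=\sum_{i=1}^p2^{jH_i}\sup_{Q_j(x)}\big(|U_{ij}|+2^{-j}|\nabla U_{ij}|\big).
\]
For fixed $x$ these variables are independent and identically distributed, and $E[e^{\xi_0}]<\infty$ by Fernique's theorem. The sum $\sum_{j=0}^n\xi_j(x)$ depends on $x$ only through $Q_n(x)$. So the probability that it exceeds $K_0n$ for some $x$ is at most $2^{nd}e^{-K_0n}E[e^{\xi_0}]^{n+1}$, which is summable for a large constant $K_0$. Hence, almost surely, for all large $n$,
\begin{equation}\label{eq:layers}
\sup_{x\in W}\sum_{j=0}^n\xi_j(x)\le K_0n .
\end{equation}
In particular, $\xi_j(x)\le K_0j$ for large $j$, and the series for $Z_i$ converges uniformly.

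Let $a=\min_i\min(H_i,1-H_i)$ and $w_n(x)=\sum_{j\ge0}2^{-a|j-n|}\xi_j(x)$. Use the bound on the gradient for the layers $j<n$ and the bound on the size for the layers $j\ge n$. For $u\in Q_n(x)$ this gives
\begin{equation}\label{eq:osc}
2^{nH_i}|Z_i^n(u)-Z_i(x)|\le\sqrt d\,w_n(x)+o(1),
\end{equation}
where the last term comes from $A_i$ and is uniform in $x$ and $u$. By \eqref{eq:layers}, for all large $J$ and all $x$,
\begin{equation}\label{eq:avg}
\sum_{n=1}^Jw_n(x)\le C\sum_{j=0}^{2J}\xi_j(x)+J\sum_{j>2J}2^{-a(j-J)}K_0j\le K_1J,
\end{equation}
with a non-random constant $K_1$.

Put $K=2\sqrt d\,K_1+1$. Call a pair $(Q,Q')$ of cubes of generation $n$, possibly equal, \emph{favourable} if
\[
|Z_i^n(u)-Z_i^n(v)|\le K2^{-nH_i}\qquad\text{for all }u\in Q,\ v\in Q'\text{ and all }i.
\]
This event belongs to $\mathcal F_n$. By \eqref{eq:avg}, $\liminf_n(w_n(x)+w_n(y))\le2K_1$ for all $x$ and $y$. With \eqref{eq:osc}, this proves the following statement.
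\begin{itemize}
\item[($*$)] Almost surely, for all $x,y\in W$ with $Z(x)=Z(y)$, including $x=y$, the pair $(Q_n(x),Q_n(y))$ is favourable for infinitely many $n$.
\end{itemize}

\step{A measure from a favourable pair}
For each pair $(Q,Q')$ of generation $n$, fix closed cubes inside $Q$ and $Q'$, of side $2^{-n}/8$ and at distance at least $2^{-n-1}$ from each other. This is possible even if $Q=Q'$. Let $I$ and $I'$ be their dilations by $2^n$. For $t=(x,y)\in I\times I'$ put
\[
F_i(t)=2^{nH_i}\big(Z_i(2^{-n}x)-Z_i(2^{-n}y)\big).
\]

We work conditionally on $\mathcal F_n$, on the event that the pair is favourable. Then the $F_i$ are independent Gaussian fields with means bounded by $K$. The centred part of $F_i$ has the law of $R_i(x)-R_i(y)$, where $R_i=\sum_{j\ge0}U_{ij}$ is stationary and its restrictions to $I$ and $I'$ are independent. So $F_i$ has a constant variance $v_i>0$ and a non-negative covariance $r_i(t,t')$.

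The scales $r\le\min(1,|x-x'|)$ alone show that $E[(R_i(x)-R_i(x'))^2]\ge c|x-x'|^{2H_i}$ on $I$, and likewise on $I'$. Hence
\[
v_i^2-r_i(t,t')^2\ge v_i\big(v_i-r_i(t,t')\big)\ge c|t-t'|^{2H_i}.
\]
It follows that the density of $F(t)$ is at least $c$ on $[-1,1]^p$, and that the joint density of $(F(t),F(t'))$ is at most $C|t-t'|^{-\tau}$.

For $l=1,2,\dots$ define a measure on $I\times I'$ and its energy by
\begin{align*}
d\nu_l(t)&=l^p\,1_{\{\max_i|F_i(t)|\le1/l\}}\,dt,\\
\mathcal E(\nu_l)&=\iint\big(1+|x-x'|^{-\gamma}+|y-y'|^{-\gamma}\big)\,d\nu_l(t)\,d\nu_l(t').
\end{align*}
The expected mass of $\nu_l$ is at least $c$. The expected energy is at most
\[
C\int_{|u|,|v|\le\sqrt d}|u|^{-\gamma}(|u|+|v|)^{-\tau}\,du\,dv .
\]
This integral is finite, because $\tau=\tau_1+\tau_2$ with $0\le\tau_1<d-\gamma$ and $0\le\tau_2<d$.

The energy dominates the squared mass. So the inequalities of Paley--Zygmund and Markov give positive constants $b_0,b_1,b_2$, not depending on $l$, $n$ or the pair, such that with conditional probability at least $b_0$ the mass of $\nu_l$ is at least $b_1$ and $\mathcal E(\nu_l)\le b_2$. Call any pair $(Q,Q')$ \emph{successful} if these two inequalities hold for infinitely many $l$. By the reverse Fatou lemma, a favourable pair is successful with conditional probability at least $b_0$.

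For a successful pair, take a weak limit along a subsequence of those $l$. It is non-zero, it is carried by $\{F=0\}$, and it has finite energy by lower semicontinuity. Since $I$ and $I'$ are disjoint, scaling back gives a non-zero measure on $\Gamma\cap(Q\times Q')$ whose marginals have finite $\gamma$-energy. Such marginals vanish on Borel sets of dimension less than $\gamma$ \citep[Chapter 8]{Mattila}. Therefore $\Gamma\cap(Q\times Q')$ is non-empty, and no Borel set of dimension less than $\gamma$ covers it.

\step{Conclusion}
Let $O$ belong to a countable base of the topology of $W\times W$. Let $\mathcal S$ be the event that some pair with $Q\times Q'\subset O$ is successful. Let $\mathcal G_n\in\mathcal F_n$ be the event that some pair of generation $n$ with $Q\times Q'\subset O$ is favourable. We have shown that
\[
P(\mathcal S\mid\mathcal F_n)\ge b_0\,1_{\mathcal G_n}.
\]
By L\'evy's zero-one law, the left side tends almost surely to $1_{\mathcal S}$. So, outside a null set, $\mathcal S$ occurs whenever infinitely many $\mathcal G_n$ do. By ($*$), almost surely every basic open set that contains a pair with $Z(x)=Z(y)$ contains the product $Q\times Q'$ of a successful pair.

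Taking $x=y$ shows that $\Gamma\ne\emptyset$. If $g\in C(W)\setminus\MZ$, take a point of $V_g$ and a basic neighbourhood of it on which $g(x)\ne g(y)$. It follows that no Borel set of dimension less than $\gamma$ covers $V_g$. Hence $\kappa(Z)\ge\gamma$. \qed

\section{Proofs of Propositions \ref{pr:free} and \ref{pr:dir}}

\step{Proposition \ref{pr:free}}
Let $u$ be $f$ minus its conditional expectation given $Z$ under Lebesgue measure. Then $|u|\le\|f\|_\infty$ and $\int uf=D^2_{\rm Leb}(f)$. Also $\int u\,(\rho\circ Z)=0$ for every bounded $\rho\circ Z$. Reject when
\[
\sum_{i=1}^Nu(X_i)>\|f\|_\infty\sqrt{N/\alpha}.
\]
This test is universally valid by Chebyshev's inequality, applied conditionally on $N$. If $D_{\rm Leb}(f)>0$, its power at $f$ tends to one by the law of large numbers.

If $D_{\rm Leb}(f)=0$, then $f=\rho\circ Z$ almost everywhere. Approximate $\rho$ by bounded positive $C^\infty$ functions, in the $L^1$ space of the image of Lebesgue measure under $Z$, and normalise. This gives densities $f_j=\rho_j\circ Z$ with smooth links and $\|f_j-f\|_1\to0$. The total variation distance between the Poisson laws with intensities $mf_j$ and $mf$ is at most $m\|f_j-f\|_1$. So the power at $f$ is a limit of rejection probabilities that are at most $\alpha$. \qed

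\step{Proposition \ref{pr:dir}}
Let $\mu$ be the restriction of $\HH^k$ to $S$, and take a dyadic $h\asymp m^{-1/(2s+d-k)}$. Then $h^s\asymp r_m$, since $d-k=\max(p-d,0)$.

Put $u(x)=\langle K_h(\cdot,x),g\rangle_\mu$. For $w\in L^2(W)$ we have $\int uw=\langle\Pi_hw,g\rangle_\mu$. So \eqref{eq:op} and the Cauchy--Schwarz inequality give $\int u^2\le Ch^{k-d}$. By \eqref{eq:bias}, uniformly in $f\in\Sigma$, the statistic $m^{-1}\sum_iu(X_i)$ has mean $\langle f,g\rangle_\mu+O(h^s)$. Its variance is at most $Lm^{-1}\int u^2\le Ch^{2s}$. Now $\langle f,g\rangle_\mu$ is zero under $H_0$, and it equals $\epsilon D_\mu^2(g)$ at $f=1+\epsilon g$, where $D_\mu(g)>0$ by faithfulness. Rejecting above a large multiple of $h^s$ proves the first assertion.

For the second, \eqref{eq:tame} shows that the $3h$-neighbourhood of $S$ has volume at most $Ch^{d-k}$. By mollification there is a smooth function $0\le\zeta\le1$ that is supported in this neighbourhood, equals one on $S$, and has derivatives of order $j\le\ell+1$ bounded by $Ch^{-j}$. For $\epsilon\le\theta h^s$ put
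\[
f_1=1+\epsilon g,\qquad f_0=1+\epsilon\Big((1-\zeta)g+\int_W\zeta g\Big).
\]
If $\theta$ is small, then $f_0\in\Sigma$ and $f_0\ge1/2$. The function $f_0$ is constant on $S$, so it satisfies $H_0$. The $\chi^2$-divergence between the two Poisson laws is
\[
\exp\Big(m\int\frac{(f_1-f_0)^2}{f_0}\Big)-1\le\exp\big(Cm\theta^2h^{2s+d-k}\big)-1\le e^{C\theta^2}-1.
\]
For small $\theta$ their total variation distance is less than $1-\alpha-\beta$, so no test of level $\alpha$ has power $1-\beta$ at $f_1$. \qed

\end{document}
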